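# When outflow prediction meets a cycle: the convergence rate of truncated predictors for multi-agent systems with communication delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outflow predictor of Fang, Diagne and Zhu compensates communication delays exactly on acyclic graphs, but a directed cycle can make its prediction horizon infinite. This paper determines what happens when the predictor is cut off at a finite horizon $H$ and run on the cyclic graph anyway. We allow any leader-rooted digraph and known constant nonuniform delays, and assume nonnegative observer weights with positive self-weights. Rates are normalized by the spectral radius of the exosystem. When the last prediction is continued by the exosystem dynamics, the convergence rate decreases with $H$ to $\max\{\lambda,\sigma\}$. Here $\lambda$ is the delay-free rate, and $\sigma$ is a *cycle rate* that does not depend on the coupling gain. Long windows therefore recover the delay-free rate exactly when the gain is at most a critical value. The limit is approached exponentially fast, and we find the exact order for strongly connected followers. No convex rule for continuing the window does better at any horizon. Signed linear rules cannot improve the limit either, provided their coefficients grow subexponentially and they leave a fixed initial fraction of the window unread. This includes a rule that is exact on every delay-free trajectory. We also obtain a necessary and sufficient condition for some horizon to make the observers converge, for possibly unstable exosystems, and deduce output synchronization of heterogeneous agents.

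**Keywords:** Heterogeneous multi-agent systems; communication delays; outflow predictor; directed cycles.

## 1. Introduction

### 1.1 On outflow prediction

**From input delays to communication delays.** Predictor feedback removes an input delay by integrating the plant model over the stored input history [2,3]. In a network, the corresponding inputs are the states of other agents, and these are still in transit. Fang, Diagne and Zhu [1] resolve this difficulty for the distributed observers of [4,5] by having each agent transmit a window of its own future observer states. On a directed acyclic graph (DAG), a window length given by a longest-path formula makes all predictions exact after finitely many steps.

**The obstruction on cycles.** If the total delay around a cycle exceeds its number of edges, every turn around the cycle increases the required horizon. This is illustrated in [1, Remark 2], and the remedy proposed there is to delete edges.

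There is another possibility. Each turn also multiplies the missing information by coupling weights smaller than one, so a long finite window might work almost as well as an infinite one. We therefore ask:

> Does a truncated outflow predictor on a cyclic graph recover the delay-free convergence rate as its horizon grows?

The answer changes at a sharp threshold.

### 1.2 Communication delays on graphs with cycles

**Compensation by extrapolation.** A receiver can propagate a delayed observer state with the exosystem matrix, as in [6,7]. This permits cycles, but ignores the corrections made by the sender while the message travels. It corresponds to $H=0$ below, whereas [1] corresponds to large $H$ on a DAG. Predicted trajectories are also exchanged in distributed model predictive control with delays [8], where their errors are treated as disturbances. We know of no earlier determination of the rate of outflow prediction on cyclic graphs.

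**Related methods.** Repeated exchange of trajectory windows is the idea of waveform relaxation [9,10]. In our problem the window also advances in real time, while its revisions arrive late. Comparison with positive vectors is standard for delayed iterations and positive systems [11,12]. It is also known that boundary conditions can create isolated eigenvalues of large banded Toeplitz matrices [13]. The factorization in Lemma 5 is the classical one for Markov chains of M/G/1 type [14]. We use these tools to identify the rates created by the two ends of the prediction window and to show that changing the continuation rule, within a broad class, cannot remove them.

### 1.3 Contributions

The following results hold under Assumptions 1 and 2 below.

- **A rate law on graphs with cycles.** For the simplest continuation rule, called the hold rule, the normalized rate $\rho_H$ decreases to $\max\{\lambda,\sigma\}$. If the followers are strongly connected and some delay between them exceeds one step, then $(\rho_H-\lambda)(\rho_H-\sigma)$ has exact order $\gamma^H$ for an explicit $\gamma\le\sigma$ (Theorem 1).

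- **A critical gain.** We find the gain above which the delay-free rate is lost, and give a local sufficient test with the best possible constant. With the hold rule, prediction can at most halve the normalized time constant of plain extrapolation, and this factor is sharp (Corollary 1).

- **Optimality of the hold rule.** It is optimal among convex rules at every horizon. It is asymptotically optimal among signed rules with subexponential coefficients whose depth is at most a fixed fraction, less than one, of the horizon (Theorem 2).

- **An exact convergence condition.** With the hold rule, some finite horizon makes the observers converge if and only if the delay-free condition and one additional spectral inequality hold (Theorem 3). The additional inequality is automatic on a DAG.

Section 2 states the problem and Section 3 defines the predictor. Section 4 analyzes its rate, and Section 5 treats output synchronization. Section 6 gives an example and Section 7 concludes.

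**Notation.** We write $\rho(\cdot)$ for the spectral radius and $\mathbf 1$ for a vector of ones. Inequalities and absolute values of vectors and matrices are entrywise. The letter $K$ denotes positive constants independent of $H$, and $f\asymp g$ means $g/K\le f\le Kg$. The time constant of a rate $z\in(0,1)$ is $T(z)=1/\log(1/z)$, and $T(0)=0$.

**Graph theory and definitions.** Node $0$ is the leader and nodes $1,\dots,N$ are the followers. An edge from $j$ to $i\neq j$ has weight $a_{i,j}>0$ and a known integer delay $\tau_{j,i}\ge1$. All other weights are zero. We set $\tau_{i,i}=0$ and $d_i=\sum_{j=0}^Na_{i,j}$. The largest delay between followers is $\bar\tau$, with $\bar\tau=1$ if there are no such edges. A *component* is a strongly connected component of the follower graph.

## 2. Problem statement and motivation

### 2.1 Dynamics and assumptions

The agents and the exosystem are

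$$x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k),\qquad \upsilon(k+1)=S\upsilon(k),$$

where $\upsilon(k)\in\mathbb R^q$. Each output should track $-F\upsilon$. With coupling gain $\beta$, the delay-free distributed observer is

$$\xi_i(k+1)=\beta a_{i,0}S\upsilon(k)+\sum_{j=1}^NW_{ij}S\xi_j(k),$$

where $W_{ii}=1-\beta d_i$ and $W_{ij}=\beta a_{i,j}$ for $j\ne i$.

**Assumption 1.** Every follower is reachable from node $0$.

**Assumption 2.** $0<\beta d_i<1$ for every $i$.

**Assumption 3.** Each $(A_i,B_i)$ is stabilizable, each $(C_i,A_i)$ is detectable, and there are $X_i,U_i$ with $X_iS=A_iX_i+B_iU_i$ and $C_iX_i+F=0$.

Assumption 1 permits arbitrary cycles. Assumption 2, which is not imposed in [1], makes $W$ nonnegative with positive diagonal. Assumption 3 is used only in Section 5.

### 2.2 Two competing rates

Let $W_t$ retain the entries $W_{ij}$ with $\tau_{j,i}=t$ and have zeros elsewhere. Thus $W_0$ is the diagonal part of $W$. Define

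$$W(\theta)=\sum_{t=0}^{\bar\tau}\theta^tW_t,\qquad P(\theta)=\Big[\frac{a_{i,j}}{d_i}\,\theta^{\tau_{j,i}}\Big]_{i,j=1}^N .$$

The matrices $W$ and $P(1)$ are substochastic, and Assumption 1 makes their spectral radii less than one. If the follower graph has a cycle, $\rho(P(\theta))$ increases continuously and strictly from $0$ to $\infty$.

**Definition 1.** The *delay-free rate* is $\lambda=\rho(W)\in(0,1)$. The *cycle rate* $\sigma$ is $0$ on a DAG, and otherwise is the unique number in $(0,1)$ such that

$$\rho\big(P(1/\sigma)\big)=1.$$

We put $\rho_*=\max\{\lambda,\sigma\}$.

The cycle rate does not depend on $\beta$. It is the decay rate of the delayed Jacobi iteration $\zeta_i(k)=\sum_{j\ge1}(a_{i,j}/d_i)\zeta_j(k-\tau_{j,i})$.

Informally, the far end of an agent's window predicts where its observer will settle. That value is an average of the values announced by its neighbors one delay earlier. The far ends thus perform a delayed Jacobi iteration, while the near ends try to follow the delay-free observer. We shall prove that the slower process sets the rate.

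## 3. Distributed observer and predictor design

### 3.1 The truncated outflow predictor

As in [1], the leader sends $\Upsilon_i(k)=S^{\tau_{0,i}}\upsilon(k)$ to each of its neighbors. At time $k$, agent $i$ computes and sends a window $Z_i(k,s)$, $0\le s\le H$, intended to predict $\xi_i(k+s)$. Put

$$\Phi_i(k,s)=\beta a_{i,0}S^{s+1}\Upsilon_i(k-\tau_{0,i})+\sum_{j=1}^NW_{ij}S\,Z_j(k-\tau_{j,i},\,s+\tau_{j,i}).$$

The predictor and the observer are

$$Z_i(k,0)=\xi_i(k),\qquad Z_i(k,s+1)=\Phi_i(k,s)\quad(0\le s<H),\qquad \xi_i(k+1)=\Phi_i(k,0).\tag{1}$$

Messages with negative time index are zero. Entries beyond the end of a received window are supplied by a terminal rule.

**Definition 2.** A *terminal rule* $c$ of depth $L\le H$ is

$$Z_j(k,H+n)=\sum_{l=0}^Lc_{j,n,l}\,S^{n+l}Z_j(k,H-l),\qquad \sum_{l=0}^Lc_{j,n,l}=1,\tag{2}$$

for $1\le n\le\bar\tau$. Its *size* is $\Gamma=\max_{j,n}\sum_l|c_{j,n,l}|$. It is *convex* if all coefficients are nonnegative. The *hold rule* is $Z_j(k,H+n)=S^nZ_j(k,H)$, which we use for all $n\ge1$.

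The normalization in (2) ensures that leader trajectories are continued correctly. On a DAG with $H$ large enough, (1) gives the observer of [1], whose distributed predictors are $\Xi_{i,r,s}(k)=Z_i(k,\tau_{i,r}+s)$.

**Communication overhead.** Each edge between followers carries $q(H+1)$ numbers per step. With the hold rule, an agent needs only $S$, $\beta$, $H$ and its incoming weights and delays.

### 3.2 The error model

Once $k$ is at least the largest delay in the network, the errors $Z_i(k,s)-\upsilon(k+s)$ obey (1)–(2) without the leader term. Replacing $S$ by $1$ gives a model for $\eta(k,s)\in\mathbb R^N$:

$$\begin{aligned}
\eta(k,s+1)&=(\mathcal W\eta)(k,s)\quad(0\le s<H), & \eta(k+1,0)&=(\mathcal W\eta)(k,0),\\
(\mathcal W\eta)(k,s)&=\sum_{t=0}^{\bar\tau}W_t\,\eta(k-t,s+t), & \eta(k,H+n)&=\sum_{l=0}^LD_{n,l}\,\eta(k,H-l),
\end{aligned}\tag{3}$$

where $D_{n,l}=\operatorname{diag}_j(c_{j,n,l})$.

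The state of (3) consists of $\eta(k,0)$ and the entries $\eta(k-t,s)$ with $1\le t\le\bar\tau$ and $0\le s\le H$. Let $\mathcal M$ be its transition matrix, which is nonnegative for convex rules. We write $\rho_H(c)=\rho(\mathcal M)$, and simply $\rho_H$ for the hold rule.

For $H\ge1$, substitute $\eta(k,s)=z^kv(s)$. A number $z\ne0$ is then an eigenvalue of $\mathcal M$ if and only if a nonzero *profile* $v(0),\dots,v(H+\bar\tau-1)$ satisfies

$$v(s+1)=\sum_{t=0}^{\bar\tau}z^{-t}W_tv(s+t)\qquad(0\le s<H),\tag{4}$$

$$v(1)=zv(0),\qquad v(H+n)=\sum_lD_{n,l}v(H-l)\qquad(1\le n<\bar\tau).\tag{5}$$

**Lemma 1.** *Under Assumptions 1 and 2, the transition matrix of the full error system has spectral radius $\rho(S)\rho_H(c)$. Each of $\rho_H(c)$, $\lambda$ and $\sigma$ is the maximum of the corresponding quantities over the components, computed with the original $d_i$.*

**Proof.** The blocks of the full transition matrix are polynomials in $S$. By triangularizing $S$, it suffices to replace $S$ by each of its eigenvalues $\varsigma$. If $\varsigma\ne0$, the substitution $\varsigma^{k+s}\eta(k,s)$ shows that the resulting matrix is similar to $\varsigma\mathcal M$. The spectral radius for $\varsigma=0$ follows by continuity.

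A topological ordering of the components makes $\mathcal M$, $W$ and $P(\theta)$ block triangular. Storing more past windows than a component needs adds only zero eigenvalues. ∎

## 4. Convergence rate of the distributed observers

Assumptions 1 and 2 hold throughout this section.

### 4.1 Preliminary lemmas

For strongly connected followers, let $\varphi(\theta)=\rho(W(\theta))$ for $\theta>0$. Let $r(\theta)>0$ be the Perron vector whose entries sum to one, and put $h(\theta)=\varphi(\theta)/\theta$. Direct substitution shows that

$$v(s)=\varphi(\theta)^s\,r(\theta)\quad\text{solves (4) with }z=h(\theta).\tag{6}$$

**Lemma 2.** *Let the followers be strongly connected, with $N\ge2$.*

*(i) The function $\varphi$ is analytic and strictly increasing, and $\log\varphi$ is convex in $\log\theta$. Moreover, $\varphi(1)=\lambda$ and $\varphi(1/\sigma)=1$.*

*(ii) If $\bar\tau\ge2$, then $h<\rho_*$ on $(1,1/\sigma)$. For $z\ge\rho_*$, the equation $h(\theta)=z$ has exactly two roots, which satisfy*

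$$\theta_-(z)\le1<1/\sigma\le\theta_+(z).$$

*They are smooth in $z$, with nonzero derivatives. Also, $\theta_-(z)=1$ exactly when $z=\lambda$, and $\theta_+(z)=1/\sigma$ exactly when $z=\sigma$.*

**Proof.** Analyticity and monotonicity follow from the Perron–Frobenius theorem. Kingman's theorem [15] states that the spectral radius of a nonnegative matrix is log-convex in a parameter if each entry is log-convex or identically zero. This gives convexity. Finally,

$$W(\theta)-I=\beta\operatorname{diag}(d_i)\,(P(\theta)-I),$$

so the positive fixed vector of $P(1/\sigma)$ is fixed by $W(1/\sigma)$. This proves (i).

Since $\varphi\ge\min_iW_{ii}>0$, we have $h(\theta)\to\infty$ as $\theta\to0$. If $\bar\tau\ge2$, some cycle has total delay greater than its length. The spectral radius is at least the geometric mean of the entries along that cycle, so $h(\theta)\to\infty$ as $\theta\to\infty$ as well.

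As a function of $\log\theta$, the function $\log h$ is therefore convex, analytic and not affine, hence strictly convex. Statement (ii) follows from $h(1)=\lambda$, $h(1/\sigma)=\sigma$ and the inverse function theorem. ∎

**Lemma 3.** *If the followers are strongly connected and $\bar\tau=1$, including the case $N=1$, then $\rho_H(c)=\lambda\ge\sigma$ for every rule and every $H\ge1$.*

**Proof.** Consider a profile with eigenvalue $z\neq0$. If $v(0)\ne0$, then (4)–(5) give $zv(0)=Wv(0)$. Otherwise, the first nonzero $v(s)$ satisfies $zv(s)=W_1v(s)$. In both cases $|z|\le\lambda$. The profile $\lambda^sr(1)$ attains $z=\lambda$.

If $N=1$, then $\sigma=0$. Otherwise, $W(1/\lambda)\le W/\lambda$ gives $\varphi(1/\lambda)\le1=\varphi(1/\sigma)$, so $\sigma\le\lambda$. ∎

**Lemma 4.** *For the hold rule and every $H\ge0$, we have $\rho_{H+1}\le\rho_H$. Moreover, (3) has a solution $\rho_H^kv(s)$ with $v\ge0$, $v(0)\ne0$ and*

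$$\rho_Hv(s)\le v(s+1)\le v(s)\qquad(s\ge0).\tag{7}$$

**Proof.** Let $\eta$ solve (3) with $\eta(0,0)=\mathbf1$ and $\eta(k,s)=\mathbf1$ for $k<0$. We claim that, for all $k\in\mathbb Z$ and $s\ge0$,

$$\text{(a) }\ \eta(k,s)\le\eta(k-1,s+1),\qquad \text{(b) }\ (\mathcal W\eta)(k,s)\le\eta(k,s+1)\le\eta(k,s).$$

Both hold for $k<0$, since $W\mathbf1\le\mathbf1$. Suppose they hold before time $k\ge0$.

Inequality (a) at $s=0$ follows from (b) at time $k-1$, or from the initial data if $k=0$. If (a) holds at some $s<H$, then

$$\eta(k,s+1)=(\mathcal W\eta)(k,s)\le(\mathcal W\eta)(k-1,s+1)\le\eta(k-1,s+2).$$

Thus (a) holds for $s\le H$, and the hold rule extends it to all $s$. Next,

$$(\mathcal W\eta)(k,0)\le(\mathcal W\eta)(k-1,1)\le(\mathcal W\eta)(k-1,0)\le\eta(k,0).$$

If $(\mathcal W\eta)(k,s)\le\eta(k,s)$ and $s<H$, then $\eta(k,s+1)\le\eta(k,s)$. Consequently

$$(\mathcal W\eta)(k,s+1)\le(\mathcal W\eta)(k,s)=\eta(k,s+1).$$

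Induction on $s$ proves (b), because $\eta$ and $\mathcal W\eta$ are constant in $s$ for $s\ge H$. This establishes the claim.

By (b), $\eta$ satisfies the recursions for horizon $H+1$ with $\ge$ in place of equality. It therefore dominates the solution for that horizon with all-ones initial state. A nonnegative matrix satisfies $\|\mathcal M^k\mathbf1\|_\infty=\|\mathcal M^k\|_\infty$, so $\rho_{H+1}\le\rho_H$.

Note that $\rho_H\ge\min_iW_{ii}>0$. For $z>\rho_H$, put $v_z(s)=\sum_{k\ge0}z^{-k}\eta(k,s)$. By (a) and (b),

$$\|\eta(k-\bar\tau,0)\|_\infty\ge\|\mathcal M^k\mathbf1\|_\infty\ge\rho_H^k.$$

Hence $\|v_z(0)\|\to\infty$ as $z\downarrow\rho_H$. Since $0\le v_z(s)\le v_z(0)$ and $v_z$ is constant for $s\ge H$, a subsequence of $v_z/\|v_z(0)\|$ converges to some $v$.

Sum (3), (a) and (b) against $z^{-k}$, and divide by $\|v_z(0)\|$. The terms from the initial data vanish in the limit. What remains says that $\rho_H^kv(s)$ solves (3) and satisfies (7). ∎

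### 4.2 The rate of the hold rule

**Theorem 1.** *Let Assumptions 1 and 2 hold, and use the hold rule.*

*(i) The rates $\rho_H$ are nonincreasing, and*

$$0\le\rho_H-\max\{\lambda,\sigma\}\le K\sigma^{H/2}\qquad(H\ge1).$$

*(ii) If the followers are strongly connected and $\bar\tau\ge2$, then $\rho_H>\rho_*$ for every $H$, and*

$$(\rho_H-\lambda)(\rho_H-\sigma)\asymp\gamma^H,\qquad \gamma=\frac{\theta_-(\rho_*)}{\theta_+(\rho_*)}\le\sigma.\tag{8}$$

*(iii) For every $H\ge0$, we have $\rho_H<1$ and*

$$\max\{T(\lambda),T(\sigma)\}\le T(\rho_H)\le T(\lambda)+T(\sigma).$$

**Proof.** We begin with (ii).

*Step 1: comparison.* Let $H\ge1$ and $z>0$, and let $v>0$ solve (4). Consider the boundary residuals

$$R_0=zv(0)-v(1),\qquad R_n=v(H+n)-v(H)\quad(1\le n<\bar\tau).$$

Start (3) from the positive state $\mathbf v$ given by $\eta(0,0)=v(0)$ and $\eta(-t,s)=z^{-t}v(s)$ for $s\le H$.

If all residuals are nonnegative, induction on $s$ gives $\eta(0,s)\le v(s)$ for $s\le H$. Also, $\eta(1,0)\le v(1)\le zv(0)$. Thus $\mathcal M\mathbf v\le z\mathbf v$, and $\rho_H\le z$. If all residuals are nonpositive, the inequalities reverse and $\rho_H\ge z$.

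*Step 2: a profile with two modes.* Fix $\bar z\in(\rho_*,1)$. For $z\in(\rho_*,\bar z]$, write $\mu_\pm=z\theta_\pm(z)$ and $r_\pm=r(\theta_\pm(z))$. By (6), for every $b>0$ the profile

$$v(s)=\mu_-^sr_-+b\,\mu_+^sr_+$$

solves (4). Its residuals are

$$R_0=(z-\mu_-)r_--b(\mu_+-z)r_+,\qquad R_n=b\mu_+^H(\mu_+^n-1)r_+-\mu_-^H(1-\mu_-^n)r_-.$$

The entries of $r_\pm$ are bounded away from zero, uniformly in $z$. Lemma 2 gives $1-\theta_-\asymp z-\lambda$ and $\theta_+-1/\sigma\asymp z-\sigma$. We also have $\mu_+-1=z(\theta_+-1/\sigma)+(z-\sigma)/\sigma$. Uniformly in $z$ and $1\le n<\bar\tau$, it follows that

$$z-\mu_-\asymp z-\lambda,\qquad \mu_+^n-1\asymp z-\sigma,\qquad \mu_+-z\asymp1,\qquad1-\mu_-^n\asymp1.$$

Put $\gamma(z)=\theta_-(z)/\theta_+(z)$. For a sufficiently large constant $K$, all residuals are nonnegative when

$$\frac{K\gamma(z)^H}{z-\sigma}\le b\le\frac{z-\lambda}{K},$$

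and all are nonpositive when

$$K(z-\lambda)\le b\le\frac{\gamma(z)^H}{K(z-\sigma)}.$$

With $\psi(z)=(z-\lambda)(z-\sigma)$, Step 1 yields

$$\psi(z)\ge K^2\gamma(z)^H\ \Rightarrow\ \rho_H\le z,\qquad \psi(z)\le K^{-2}\gamma(z)^H\ \Rightarrow\ \rho_H\ge z.\tag{9}$$

*Step 3: choice of $z$.* On $[\rho_*,\infty)$, the function $\psi$ increases from zero and satisfies $\psi(z)\ge(z-\rho_*)^2$. Define $z_H^\pm>\rho_*$ by $\psi(z_H^\pm)=(2K^2)^{\pm1}\gamma^H$.

Lemma 2 gives $\gamma\le\sigma<1$, so $z_H^\pm-\rho_*=O(\gamma^{H/2})$ tends to zero exponentially. Since $\gamma(\cdot)$ is smooth, $\gamma(z_H^\pm)^H/\gamma^H\to1$. By (9), $z_H^-\le\rho_H\le z_H^+$ for large $H$. Monotonicity in $H$ then gives $\rho_H>\rho_*$ for every $H$, and (8) follows.

For (i), apply (ii) or Lemma 3 to each component, and use Lemmas 1 and 4.

For (iii), it remains to bound $\rho_0$ on each component. A single node has $\rho_0=\lambda$. Otherwise, put

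$$T_+=T(\lambda)+T(\sigma),\qquad z=e^{-1/T_+},\qquad p=T(\sigma)/T_+.$$

Then $z=\sigma^p=\lambda^{1-p}$. By log-convexity,

$$\varphi(1/z)\le\varphi(1)^{1-p}\varphi(1/\sigma)^p=z.$$

The positive state $\mathbf v$ with entries $\eta(-t,0)=z^{-t}r(1/z)$, $0\le t\le\bar\tau$, therefore satisfies $\mathcal M\mathbf v\le z\mathbf v$. Hence $\rho_0\le z$. ∎

In the setting of (ii), the gap $\rho_H-\rho_*$ has order $\gamma^H$ when $\lambda\ne\sigma$. At the threshold $\lambda=\sigma$, it has order $\sigma^{H/2}$.

To locate the threshold, write $W=I-\beta\mathcal L$, where $\mathcal L$ is the grounded Laplacian. Let $\alpha>0$ be the least real part of an eigenvalue of $\mathcal L$. Let $\tau_i$ be the largest delay from a follower into $i$, or zero if there is none.

**Corollary 1.** *Under the hypotheses of Theorem 1:*

*(i) $\rho_H\to\lambda$ if and only if $\beta\le\beta_*:=(1-\sigma)/\alpha$.*

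*(ii) This is the case whenever $\beta d_i\tau_i\le1$ for every $i$. The constant $1$ cannot be increased.*

*(iii) $T(\rho_H)\ge T(\rho_0)/2$ for every $H$. The constant $2$ cannot be decreased.*

**Proof.** The Perron root of $W$ is $\lambda=1-\beta\alpha$, which gives (i).

On a component with a cycle, let $r>0$ satisfy $P(1/\sigma)r=r$. Then $(P(1)r)_i\ge\sigma^{\tau_i}r_i$. The weighted arithmetic–geometric mean inequality gives

$$(Wr)_i\ge(1-\beta d_i+\beta d_i\sigma^{\tau_i})r_i\ge\sigma^{\beta d_i\tau_i}r_i\ge\sigma r_i.$$

Hence $\lambda\ge\sigma$, proving the sufficiency in (ii). The inequality in (iii) follows from Theorem 1(iii).

For sharpness, take two followers with common delay $\tau\ge2$, and let $a_{1,2}=a_{2,1}=1-\epsilon$ and $a_{1,0}=a_{2,0}=\epsilon$. Then $\lambda=1-\beta\epsilon$ and $\sigma=(1-\epsilon)^{1/\tau}$. The rate $\rho_0$ is the positive root of $z=1-\beta+\beta(1-\epsilon)z^{-\tau}$. As $\epsilon\to0$,

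$$T(\lambda)\sim\frac1{\beta\epsilon},\qquad T(\sigma)\sim\frac\tau\epsilon,\qquad T(\rho_0)\sim\frac1{\beta\epsilon}+\frac\tau\epsilon.$$

If $\beta\tau>1$, then $\sigma>\lambda$ for small $\epsilon$. If $\beta\tau=1$, then $T(\rho_0)/T(\rho_*)\to2$. ∎

**Remark 1 (Accuracy of the predictions).** Let the followers be strongly connected, and let $\pi>0$ be a left Perron vector of $W$. Along the mode of Lemma 4, the prediction errors

$$\varepsilon_{j,i}(k)=\eta_j(k-\tau_{j,i},\tau_{j,i})-\eta_j(k,0)$$

are nonnegative by (7). Multiplying the equation for $\eta(k+1,0)$ by $\pi^{\mathrm T}$ gives

$$\frac{\sum_{i,j\ge1}\pi_i\beta a_{i,j}\,\varepsilon_{j,i}(k)}{\pi^{\mathrm T}\eta(k,0)}=\rho_H-\lambda.$$

On this mode, the relative prediction error tends to zero exponentially in $H$ if $\beta\le\beta_*$. Otherwise it tends to $\sigma-\lambda>0$.

### 4.3 Other terminal rules

The hold rule is a crude continuation, so one might suspect that it causes the loss when $\sigma>\lambda$. To treat signed rules, for which comparison is unavailable, we separate solutions of (4) according to the end of the window that generates them.

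Assume that the followers are strongly connected and $\bar\tau\ge2$, and put $w=1/z$. Call a pair $(R,m)$ of positive numbers *admissible* if $\varphi(Rm)<m$.

**Lemma 5.** *There are matrix functions $G(w)\in\mathbb C^{N\times N}$ and $V_s(w)\in\mathbb C^{N\times N(\bar\tau-1)}$, for integers $s\le\bar\tau-1$, with the following properties. For every admissible $(R,m)$, they are defined for $|w|\le R$ and holomorphic for $|w|<R$, and:*

*(i) Uniformly for $|w|\le R$, we have $\|G^s\|\le Km^s$ for $s\ge0$ and $\|V_s\|\le Km^s$ for $s\le\bar\tau-1$. Here $K$ depends on $(R,m)$.*

*(ii) For $w\ne0$ and $(a,b)\ne0$, the profile $v(s)=G^sa+V_{s-H}b$ is a nonzero solution of (4).*

*(iii) At $w=0$, we have $V_s=0$ for $s\le0$, and the matrix with block rows $V_1,\dots,V_{\bar\tau-1}$ has determinant one.*

*(iv) Every pair $(1/\rho_*,m)$ with $\rho_*<m<1$ is admissible. At $w=1/\rho_*$, either $I-wG$ is singular, or there is $b\ne0$ such that $V_sb$ is independent of $s$.*

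**Proof.** Fix an admissible pair, and write $\varphi=\varphi(Rm)$ and $r=r(Rm)$. Define

$$G_0=0,\qquad G_{n+1}=W_0+\sum_{t\ge1}w^tW_tG_n^t.$$

These are polynomials in $w$ with nonnegative coefficients that are nondecreasing in $n$. Since $\varphi<m$, induction gives $G_n(R)r\le\varphi r$. The limiting power series $G$ thus converges absolutely for $|w|\le R$ and satisfies

$$G=\sum_tw^tW_tG^t,\qquad |G(w)|\,r\le\varphi r.$$

In particular, $\|G^s\|\le K\varphi^s$.

For $0\le j<\bar\tau$, put $Q_j=\sum_{t>j}w^tW_tG^{t-1-j}$, and let $Q(\mu)=\sum_jQ_j\mu^j$. Telescoping gives

$$\mu I-\sum_tw^tW_t\mu^t=(I-Q(\mu))(\mu I-G).\tag{10}$$

The vector $\tilde r=(mI-G(R))r$ is positive. At $w=R$ and $\mu=m$, identity (10) gives $(I-Q(m))\tilde r=(m-\varphi)r>0$. Since $|Q_j(w)|\le Q_j(R)$, there is $\kappa<1$ such that

$$\sum_j|Q_j(w)|\,m^j\,\tilde r\le\kappa\tilde r\qquad(|w|\le R).\tag{11}$$

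Hence $I-Q(\mu)$ is invertible for $|\mu|\le m$.

Given $b=(f(0),\dots,f(\bar\tau-2))$, we can therefore define $f(s)$ for $s<0$ by the backward recursion

$$f(s)=\sum_{j=0}^{\bar\tau-1}Q_jf(s+j).\tag{12}$$

Let $n_s=m^{-s}\max_i|f_i(s)|/\tilde r_i$. By (11), $n_s\le\kappa\max\{n_s,\dots,n_{s+\bar\tau-1}\}$ for $s<0$. Thus $n_s\le\max\{n_0,\dots,n_{\bar\tau-2}\}$. Now set

$$V_sb=\sum_{n\ge0}G^nf(s-1-n).$$

The series converges uniformly because $\varphi<m$, and (i) follows. The definitions of $G$ and $V_s$ do not depend on $(R,m)$.

The profile in (ii) satisfies $v(s+1)-Gv(s)=f(s-H)$. Reading $\mu$ in (10) as the forward shift, we see that (12) implies (4). The profile determines $b$ through these differences, and then determines $a$. This proves (ii).

At $w=0$, all $Q_j$ vanish, so $f(s)=0$ for $s<0$. The matrix in (iii) is then block lower triangular with identity diagonal blocks.

Finally, let $\rho_*<m<1$. Then $m/\rho_*\in(1,1/\sigma)$, and Lemma 2 gives $\varphi(m/\rho_*)<m$. Set $w=1/\rho_*$.

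- If $\rho_*=\lambda$, apply (10) with $\mu=\lambda$ to $r(1)$. Since $I-Q(\lambda)$ is invertible, $Gr(1)=\lambda r(1)$. Thus $I-wG$ is singular.
- If $\rho_*=\sigma$, apply (10) with $\mu=1$ to $r(1/\sigma)$. The constant sequence $f=(I-G)r(1/\sigma)$ then solves (12). It is nonzero because $\rho(G)<1$. For the corresponding $b$, we get $V_sb=r(1/\sigma)$ for all $s$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) Every convex terminal rule satisfies $\rho_H(c)\ge\rho_H$.*

*(ii) Let $c_H$ be terminal rules with depths $L_H$ and sizes $\Gamma_H$ such that*

$$\limsup_{H\to\infty}L_H/H<1,\qquad\log\Gamma_H=o(H).$$

*Then $\liminf_{H\to\infty}\rho_H(c_H)\ge\max\{\lambda,\sigma\}$.*

**Proof.** Let $\mathbf v\geq0$ be the state of the mode in Lemma 4. Its profile is nonincreasing, so a convex rule continues it by values at least $v(H)$. The nonnegative transition matrix of that rule therefore satisfies $\mathcal M\mathbf v\ge\rho_H\mathbf v$. Since $\mathbf v\ne0$, this proves (i).

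For (ii), Lemmas 1 and 3 reduce the claim to strongly connected followers with $\bar\tau\ge2$.

*Step 1: a determinant of fixed size.* Substitute $v(s)=G^sa+V_{s-H}b$ into (5), writing the first condition as $v(0)-wv(1)=0$. This gives a linear system for $(a,b)$ with the $N\bar\tau\times N\bar\tau$ matrix

$$\begin{bmatrix}\mathcal B_{11}&\mathcal B_{12}\\ \mathcal B_{21}&\mathcal B_{22}\end{bmatrix}=
\begin{bmatrix}I-wG&V_{-H}-wV_{1-H}\\[2pt]
\big(G^{H+n}-\sum_lD_{n,l}G^{H-l}\big)_{1\le n<\bar\tau}&\big(V_n-\sum_lD_{n,l}V_{-l}\big)_{1\le n<\bar\tau}\end{bmatrix}.$$

Let $\Delta_H(w)$ be its determinant. Lemma 5(iii) gives $\Delta_H(0)=1$. By Lemma 5(ii), every zero $w$ of $\Delta_H$ gives an eigenvalue $1/w$ of $\mathcal M$. For each admissible $(R,m)$, Lemma 5(i) gives

$$\|\mathcal B_{ij}(w)\|\le K\Gamma_H\max\{m,1/m\}^H\qquad(|w|\le R).\tag{13}$$

The pair $(1,1)$ is admissible because $\lambda<1$. Therefore

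$$\sup_{|w|\le1}|\Delta_H(w)|\le e^{o(H)}.\tag{14}$$

*Step 2: the determinant is exponentially small at $w_*=1/\rho_*$.* By Lemma 5(iv), we may use (13) at $w_*$ with $m$ arbitrarily close to one. All four blocks are thus at most $e^{o(H)}$ in norm. Fixing one such $m<1$ also gives

$$\|\mathcal B_{21}(w_*)\|\le K\Gamma_Hm^{H-L_H},$$

which is exponentially small.

Moreover, $\det\mathcal B_{11}\det\mathcal B_{22}=0$ at $w_*$. Indeed, if $V_sb$ is independent of $s$, then $\mathcal B_{22}b=0$ because $\sum_lD_{n,l}=I$. So one of the two blocks is singular by Lemma 5(iv).

Every remaining term in the expansion of $\Delta_H$ contains an entry of $\mathcal B_{21}$. Hence there is $\delta>0$ such that, for large $H$,

$$|\Delta_H(w_*)|\le e^{-\delta H}.\tag{15}$$

*Step 3: contradiction.* Suppose that $\rho_H(c_H)\le z_1<\rho_*$ along a subsequence. Choose $\theta_0\in(1,1/\sigma)$. After increasing $z_1$, we may assume $h(\theta_0)<z_1<\rho_*$, so that $(1/z_1,z_1\theta_0)$ is admissible.

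Along the subsequence, $\Delta_H$ has no zeros in the disc $|w|<1/z_1$. The functions $g_H=H^{-1}\log|\Delta_H|$ are harmonic there and vanish at the origin. By (13), they are uniformly bounded above. Harnack's compactness theorem gives a further subsequence converging locally uniformly to a harmonic function $g$.

By (14), $g\le0$ on the unit disc, while $g(0)=0$. The maximum principle makes $g$ vanish on the unit disc, and analyticity makes it vanish on $|w|<1/z_1$. This disc contains $w_*$, where (15) gives $g(w_*)\le-\delta$. This is a contradiction. ∎

**Remark 2 (An exact continuation does not help).** Let $H\ge N$, and define a rule of depth $N$ by

$$\mu^{N+n}\equiv\sum_{l=0}^Nc_{j,n,l}\,\mu^{N-l}\pmod{(\mu-1)\det(\mu I-W)}.$$

Setting $\mu=1$ verifies the normalization in (2). By the Cayley–Hamilton theorem, every delay-free error trajectory $\eta(k,s)=W^{k+s}\eta_0$ solves (3) for $k\ge\bar\tau$, with zero prediction error. Nevertheless, Theorem 2 applies. If $\sigma>\lambda$ and $H$ is large, this predictor has another mode that is strictly slower than every delay-free mode.

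**Remark 3 (Deleting edges).** These lower bounds concern the predictor (1)–(2) on a given graph. With one leader, the cycles can be deleted, as suggested in [1], and then $\sigma=0$. Suppose instead that the pinned agents receive different exosystem trajectories $\upsilon_i$, as in containment control. The target is then

$$\big(\mathcal L^{-1}\operatorname{diag}(a_{i,0})\otimes I_q\big)\operatorname{col}(\upsilon_i),$$

and deleting edges generally changes it. The error about this target obeys the same homogeneous equations, so Theorems 1 and 2 apply unchanged.

## 5. Distributed control design

Under Assumption 3, choose $K_i$ and $J_i$ so that $A_i+B_iK_i$ and $A_i-J_iC_i$ are Schur. We use the standard feedforward controller [1,4,5]

$$\begin{aligned}u_i(k)&=K_i\hat x_i(k)+(U_i-K_iX_i)\xi_i(k),\\ \hat x_i(k+1)&=A_i\hat x_i(k)+B_iu_i(k)+J_i\big(y_i(k)-C_i\hat x_i(k)\big).\end{aligned}\tag{16}$$

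State feedback is the case $\hat x_i=x_i$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and use (1) with the hold rule.*

*(i) The errors $\xi_i(k)-\upsilon(k)$ tend to zero for all $\xi_i(0)$ and $\upsilon(0)$ if and only if $\rho(S)\rho_H<1$.*

*(ii) A horizon with this property exists if and only if*

$$\rho(S)\rho(W)<1\qquad\text{and}\qquad\rho\big(P(\rho(S))\big)<1.\tag{17}$$

*In that case every sufficiently large horizon has it.*

*(iii) If Assumption 3 also holds and $\rho(S)\rho_H<1$, then (16) gives $y_i(k)+F\upsilon(k)\to0$ for every $i$. In particular, the outputs synchronize.*

**Proof.** Sufficiency in (i) follows from Lemma 1.

For necessity, let $Se=\varsigma e$ with $e\ne0$ and $|\varsigma|=\rho(S)\ge1/\rho_H$. Take $\upsilon(0)=0$ and $\xi_i(0)=e$. Complex data are allowed because real and imaginary parts evolve separately. Then $\xi_i(k)=\varsigma^k\eta_i(k,0)e$, where $\eta$ solves (3) with $\eta(0,0)=\mathbf1$ and zero past.

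Since $W_0$ has positive diagonal, the state of (3) at time $\bar\tau$ is strictly positive. It dominates a positive multiple of the mode in Lemma 4. Thus $\eta(k,0)\ge\rho_H^kv(0)/K$ for $k\ge\bar\tau$, and $\xi(k)$ does not tend to zero.

By (i) and Theorem 1, a suitable horizon exists exactly when $\rho(S)\rho_*<1$. Definition 1 shows that this is equivalent to (17).

For (iii), put $\tilde x_i=x_i-X_i\upsilon$. The regulator equations give

$$\tilde x_i(k+1)=(A_i+B_iK_i)\tilde x_i(k)+B_iK_i\big(\hat x_i(k)-x_i(k)\big)+B_i(U_i-K_iX_i)\big(\xi_i(k)-\upsilon(k)\big).$$

Both forcing terms tend to zero, and $A_i+B_iK_i$ is Schur. Hence $y_i+F\upsilon=C_i\tilde x_i\to0$. ∎

## 6. Numerical example

Consider the two-agent cycle of [1, Remark 2], with $a_{1,0}=a_{1,2}=a_{2,1}=1$, common delay $\tau$ and $\beta=1/4$. Then

$$W=\begin{bmatrix}1/2&1/4\\1/4&3/4\end{bmatrix},\qquad\lambda=\frac{5+\sqrt5}{8}\approx0.9045,\qquad\sigma=2^{-1/(2\tau)}.$$

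Long windows recover the delay-free rate exactly when $\tau\le3$.

For the delay $\tau=2$ used in [1], put $\chi(z)=16(z-\tfrac12)(z-\tfrac34)$. Eliminating the profile from (3) gives the following rates.

| $H$ | Equation whose largest real root is $\rho_H$ | $\rho_H$ |
|---|---|---|
| $0$ | $z^4\chi(z)=1$ | $0.9363$ |
| $1$ | $z^2\chi(z)=1$ | $0.9232$ |
| $2$ | $8z^4\chi(z)=(3z-1)(7z-3)$ | $0.9113$ |
| limit | $\chi(z)=1$ | $0.9045$ |

Here $\gamma\approx0.373$. Although the construction of [1] would need an infinite horizon, each additional window entry asymptotically removes about 63% of the remaining gap in rate.

For $\tau=10$, the behavior is different. The equation $z^{20}\chi(z)=1$ gives $\rho_0\approx0.9739$, and no horizon brings the rate below $\sigma\approx0.9659$.

Finally, let $\rho(S)=1.08$, so that the delay-free observer converges. For $\tau=2$, plain extrapolation is unstable, while every $H\ge1$ succeeds. By (17), a successful horizon exists exactly when $\tau\le4$.

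## 7. Concluding remarks

For nonnegative observer weights with positive self-weights, the effect of cycles on the long-horizon rate of outflow prediction is captured by one number, the cycle rate $\sigma$. If $\sigma\le\lambda$, a window of length $O(\log(1/\epsilon))$ with the hold rule recovers the delay-free rate to within $\epsilon$. If $\sigma>\lambda$, the rate saturates at $\sigma$, and none of the terminal rules in Theorem 2 improves that limit.

The analysis does not cover gains with $\beta d_i\ge1$. It also leaves open signed rules that read essentially the whole window or have exponentially large coefficients, as well as rules that are nonlinear or use past windows.
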